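# LIMITS OF OPTIMAL STOPPING IN LEARNING: A CRITICAL RADIUS OF ORDER 1/ln n

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Venkatesh analyze gradient descent on $n$ examples started within $\mathcal O(n^{-\delta})$ of the optimal parameter, and propose a criterion for stopping it early. We determine how far from the optimum the benefit of stopping extends. We consider a machine of fixed size with an analytic loss and a nondegenerate optimum. We assume that the smallest Hessian eigenvalue is simple, that an explicit coupling coefficient is nonzero, and that the initial point excites the slowest mode.

The answer depends on the side from which training approaches the optimum. From a fixed initial point on one side, the best deterministic stopping time gains order $(\ln n/n)^2$. On the other side there is a sharp threshold at distance of order $1/\ln n$. There the optimal stopping time jumps from order $\ln n$ to order $n/\ln n$, and the gain falls below every power of $n$. We also give a least squares problem whose optimal stopping time is infinite for every $n$. Finally, from a fixed initial point on the favorable side, no data-driven procedure secures a positive fraction of the gain uniformly over nearby distributions.

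## 1 INTRODUCTION

A machine trained by gradient descent may generalize best before training ends. Wang, Venkatesh, and Judd [2] analyzed this effect for machines linear in their adjustable parameters, and Wang and Venkatesh [1, 3] developed a theory for nonlinear machines. In [1] the generalization error is written as the training error plus an effective complexity that grows with time. The optimal stopping time is asserted to be finite in general, and a rule called Criterion O is proposed for estimating it. The expansion is stated for initial points within $\mathcal O(n^{-\delta})$ of the optimum, $0<\delta\le\frac12$, with remainder $\mathcal O(n^{-3\delta})$. It gives no information about an initial point that stays fixed as the sample grows.

Later work has qualified the benefit of stopping in several ways. Amari et al. [4] found it to be asymptotically small within a quadratic approximation. Cataltepe et al. [5] showed that it can disappear when hypotheses of equal training error are selected with equal probability. Conditions under which stopping helps have been obtained for least squares with a ridge penalty [6, 7] and for kernel gradient flow under label noise [8]. The training dynamics in these last three papers are linear.

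In this paper we study a different mechanism. The final rate of convergence of gradient descent depends on the sample, and is correlated with the estimation error. The effect of this correlation grows with the number of epochs. At the logarithmic times relevant to stopping, it overtakes the complexity term of [1] once the initial distance exceeds order $1/\ln n$, and it can have either sign.

Under the assumptions of Section 2, and with a nonzero coupling coefficient, Theorem 1 locates the resulting transition with its exact constant. Theorem 2 gives a problem satisfying all the assumptions of [1] in which every additional epoch helps. Theorem 3 is a lower bound for all data-driven criteria, from a fixed initial point on the favorable side. Training to convergence attains it.

The proofs combine a linearization of the dynamics in the manner of Koenigs with a leave-one-out calculation of the kind used in Stein's method. They give an expansion whose remainder decays with the training time. The lower bound is a Bayes argument in the tradition of second-order minimax theory [9], using Ferguson's prior [10].

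## 2 THE LEARNING PROBLEM

Examples $z_1,\dots,z_n$ are drawn independently from a distribution $P$ on a Polish space. The parameter ranges over $\Theta=[-1,1]^d$, with $d$ fixed. For a real loss $q$, put
$$\mathcal E(\theta)=\int q(z,\theta)\,P(dz),\qquad \mathcal E_n(\theta)=\frac1n\sum_{i=1}^n q(z_i,\theta).$$
Let $\hat\theta$ be a measurable minimizer of $\mathcal E_n$. Training starts from a deterministic $\theta_0$ and follows
$$\theta_{t+1}=\theta_t-\epsilon\nabla\mathcal E_n(\theta_t),$$
with projection onto $\Theta$ if an iterate leaves it. Define
$$R_n(t)=\mathbb E\,\mathcal E(\theta_t),\qquad D(t)=R_n(t)-\mathbb E\,\mathcal E(\hat\theta),\qquad \Gamma_n=-\inf_{t\ge0}D(t).$$
Thus $\Gamma_n$ is the *gain from optimal stopping*. As in [1], $t_{\rm opt}$ is the least minimizer of $R_n$. We set $t_{\rm opt}=\infty$ if there is none.

Our assumptions are these:

**B1** The functions $q(z,\cdot)$ depend measurably on $z$ and extend to uniformly bounded holomorphic functions on a bounded domain $U\subset\mathbb C^d$ containing $\Theta$.

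**B2** $\mathcal E$ has a unique minimizer $\theta^*$ on $\Theta$. It is interior, and $\Phi=\nabla^2\mathcal E(\theta^*)$ is positive definite.

**B3** The smallest eigenvalue $\lambda$ of $\Phi$ is simple, and $0<\epsilon<1/\|\Phi\|$.

Assumption B1 holds for networks of logistic or hyperbolic tangent units with square loss and bounded data. No convexity is assumed.

Let $v$ be a unit eigenvector for $\lambda$, and put
$$\rho=1-\epsilon\lambda,\qquad L=\frac{\ln n}{\ln(1/\rho)},$$
so that $\rho^L=1/n$. With all derivatives evaluated at $\theta^*$, define
$$\nu=\mathbb E\langle v,\nabla q\rangle^2,\qquad
\kappa=\frac\epsilon\rho\,\mathbb E\Big[\langle v,\nabla q\rangle\Big(\nabla^3\mathcal E[v,v,\Phi^{-1}\nabla q]-\nabla^2q[v,v]\Big)\Big].\tag{1}$$
We call $\kappa$ the *coupling coefficient*.

An initial point is *admissible* if the iterates $\bar\theta_t$ of gradient descent on $\mathcal E$ remain in the interior of $\Theta$ and converge to $\theta^*$. Its *amplitude* is
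$$a=\lim_{t\to\infty}\rho^{-t}\langle v,\bar\theta_t-\theta^*\rangle .$$
Lemma 1 shows that this limit exists. The sign of $a$ records the side of approach, and $a\kappa$ does not depend on the sign chosen for $v$. We allow $\theta_0$ to depend on $n$, subject to

**B4** $\theta_0$ lies in a fixed compact set $K$ of admissible points, $|a|\ge\alpha|\theta_0-\theta^*|$ for a fixed $\alpha>0$, and $\sqrt n\,|a|\to\infty$.

For a fixed admissible initial point, B4 says only that $a\ne0$.

*On notation:* Positive constants $c,C$ and implied constants do not depend on $n$, $t$, or $\theta_0\in K$. For functions, $\|\cdot\|$ is the norm in the Hilbert space of square-integrable holomorphic functions on $U$. It controls each derivative on compact subsets of $U$. Such a function is called *real* if it is real on $\Theta$.

We use Pinelis's inequality [11, Theorem 3.5]: a martingale in a separable Hilbert space with $\|M_j-M_{j-1}\|\le c_j$ satisfies
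$$\mathbb P\Big\{\sup_j\|M_j-M_0\|\ge s\Big\}\le2\exp\Big(-\frac{s^2}{2\sum_jc_j^2}\Big).\tag{2}$$

## 3 GENERALIZATION ERROR

We first describe gradient descent on a deterministic perturbation $\mathcal E+\xi$. Write $r=|\theta_0-\theta^*|$ and $g=\nabla\xi(\theta^*)$.

**Lemma 1** *Assume B1–B3, and let $K$ be a compact set of admissible points. There are $\eta>0$ and $0<\rho_-<\rho_+<\omega<1$ for which the following hold for real $\xi$ with $\|\xi\|\le\eta$.*

*The function $\mathcal E+\xi$ has a unique minimizer $\theta(\xi)$ on $\Theta$, which is interior. The largest eigenvalue $\rho(\xi)$ of $I-\epsilon\nabla^2(\mathcal E+\xi)(\theta(\xi))$ lies in $[\rho_-,\rho_+]$. Both $\theta(\cdot)$ and $\rho(\cdot)$ have bounded first and second derivatives.*

*The iterates started from $\theta_0\in K$ have the form $\theta_t=\theta(\xi)+\rho(\xi)^tw_t(\xi)$, where*
$$w_t(0)=av+\mathcal O(r\omega^t),\qquad |w_t(0)|\ge c|a|,\qquad a=\langle v,\theta_0-\theta^*\rangle+\mathcal O(r^2),\tag{3}$$
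$$w_t(\xi)=w_t(0)+\lambda^{-1}\langle v,g\rangle v+\mathcal O\big(\|\xi\|(\omega^t+r+\|\xi\|)\big).\tag{4}$$

PROOF: Allow complex $\xi$ with $\|\xi\|<2\eta$, and consider the unprojected recursion. For small $\eta$, the implicit function theorem gives a bounded holomorphic critical point
$$\theta(\xi)=\theta^*-\Phi^{-1}g+\mathcal O(\|\xi\|^2).$$
For real $\xi$ it is the unique minimizer, by B2.

Put $M=I-\epsilon\nabla^2(\mathcal E+\xi)(\theta(\xi))$. By B3, $M$ has a simple holomorphic eigenvalue $\rho(\xi)$ with $\rho_-\le|\rho(\xi)|\le\rho_+$. Its other eigenvalues lie strictly inside a fixed circle of radius less than $\rho_-$. Cauchy's estimates give the asserted derivative bounds. Integrating the resolvent over that circle shows that $A_t(\xi)=\rho(\xi)^{-t}M^t$ is bounded uniformly in $t$ and $\xi$. Hence, for some $\omega_0<1$,
$$A_t(\xi)=A_t(0)+\mathcal O(\|\xi\|),\qquad A_t(0)=vv'+\mathcal O(\omega_0^t).\tag{5}$$

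Let $u_t=\theta_t-\theta(\xi)$. On a fixed convex complex neighborhood of $\Theta$ we have $u_{t+1}=Mu_t+N(u_t)$, with $|N(u)|\le C|u|^2$. Consequently
$$w_t=A_tu_0+e_t,\qquad e_t=\sum_{s<t}A_{t-1-s}\,\rho(\xi)^{-s-1}N(u_s).\tag{6}$$
Apply the same formula starting at a time $t$. The numbers $p_j=|\rho(\xi)|^{-j}|u_{t+j}|$ satisfy
$$p_j\le C_1|u_t|+C_2\sum_{i<j}\rho_+^ip_i^2.$$
By induction, $p_j\le2C_1|u_t|$ for all $j$, provided $|u_t|$ is below a sufficiently small constant $r_0$.

By compactness there is a time $T$ at which all unperturbed trajectories from $K$ are within $r_0/(4C_1)$ of $\theta^*$. Decrease $\eta$ so that the perturbed trajectories stay close to them up to time $T$, with $|u_T|\le r_0/(2C_1)$. Then $|u_t|\le r_0$ for all $t\ge T$, and for real $\xi$ the projection is never used. Each of the first $T$ steps multiplies $|u_t|$ by at most a constant. Therefore
$$|w_s|\le C|w_t|\quad(s\ge t),\qquad |e_t(\xi)|\le C|u_0|^2\le C(r+\|\xi\|)^2.\tag{7}$$

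At $\xi=0$ we have $|\rho^{-s-1}N(u_s)|\le C\rho^sr^2$. Choose $\omega\in(\max\{\omega_0,\rho_+\},1)$. Then (5) and (6) give the first and third assertions of (3), with
$$a=\langle v,u_0\rangle+\sum_{s\ge0}\rho^{-s-1}\langle v,N(u_s)\rangle.$$
The second assertion follows by letting $s\to\infty$ in (7).

For (4), apply Schwarz's lemma to $e_t(\cdot)-e_t(0)$ on the complex line through $\xi$, in the disk of radius $\min\{r+\|\xi\|,\eta\}$. By (7),
$$|e_t(\xi)-e_t(0)|\le C\|\xi\|(r+\|\xi\|).$$
The change in the other term of (6) is
$$\big(A_t(\xi)-A_t(0)\big)u_0(\xi)+A_t(0)\big(\Phi^{-1}g+\mathcal O(\|\xi\|^2)\big).$$
Now (4) follows from (5). ▌

First-order perturbation of a simple eigenvalue shows that the derivative of $\ln\rho(\xi)$ at zero is
$$\ell(\xi)=\frac\epsilon\rho\Big(\nabla^3\mathcal E(\theta^*)[v,v,\Phi^{-1}\nabla\xi(\theta^*)]-\nabla^2\xi(\theta^*)[v,v]\Big).$$
For real $\xi$, let $\xi^\circ$ be its projection onto the ball of radius $\eta$, and set $h(\xi)=\ln(\rho(\xi^\circ)/\rho)$. The function $h$ is Lipschitz, and
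$$|h(\xi)-h(\xi')-\ell(\xi-\xi')|\le C(\|\xi\|+\|\xi'\|)\,\|\xi-\xi'\|.\tag{8}$$
Inside the ball this follows from the second derivative bound. If either point is outside, it follows from the Lipschitz bound.

From now on
$$\xi=\mathcal E_n-\mathcal E=\frac1n\sum_{i=1}^n\zeta_i,\qquad \zeta_i=q(z_i,\cdot)-\mathcal E.$$
By (2), $\mathbb P\{\|\xi\|\ge s\}\le2e^{-cns^2}$. Also $\kappa=\mathbb E[\langle v,\nabla\zeta_1(\theta^*)\rangle\ell(\zeta_1)]$.

Samples on which training is slow dominate $D(t)$ at late times. We account for this by reweighting:
$$W=e^{th(\xi)},\qquad \mathbb E_tX=\frac{\mathbb E[XW]}{\mathbb EW},\qquad m(t)=\rho^t\,\mathbb EW=\mathbb E\,\rho(\xi^\circ)^t.$$
Note that $m(0)=1$ and $\rho_-\le m(t+1)/m(t)\le\rho_+$. Write $\tau=t/n$ and $b=n^{-1/2}+\tau$.

**Lemma 2** *Assume B1–B3 and $0\le t\le n$. Then $\mathbb E_t\|\xi\|^j\le Cb^j$ for $j=1,2,3$. If $\phi$ is a real linear functional of norm $\mathcal O(1)$ and $\kappa_\phi=\mathbb E[\phi(\zeta_1)\ell(\zeta_1)]$, then*
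$$\mathbb E_t\phi(\xi)=\tau\kappa_\phi+\mathcal O(\tau b),\qquad
\mathbb E_t\phi(\xi)^2=\frac{\mathbb E\phi(\zeta_1)^2}{n}+\tau^2\kappa_\phi^2+\mathcal O(\tau b^2).$$

PROOF: We have $|\ln W|\le Ct\|\xi\|$. Jensen's inequality gives $\mathbb EW\ge e^{-Ct/\sqrt n}$, and the tail bound gives $\mathbb EW^2\le Ce^{Ct^2/n}$. By Cauchy–Schwarz,
$$\mathbb E_t\mathbf 1\{\|\xi\|\ge s\}\le C\exp(Cnb^2-cns^2).$$
Since $nb^2\ge1$, integration gives the moment bounds.

Put $\xi^-=\xi-\zeta_1/n$ and $W^-=e^{th(\xi^-)}$. Both are independent of $\zeta_1$. We have $W/W^-=e^{\mathcal O(\tau)}$, and (8) gives
$$W=W^-\big[1+\tau\ell(\zeta_1)+\mathcal O(\tau(\|\xi\|+b))\big].$$
Since $\mathbb E\phi(\zeta_1)=0$, every bounded function $X$ of $\xi^-$ satisfies
$$\mathbb E[\phi(\zeta_1)XW]=\tau\kappa_\phi\,\mathbb E[XW^-]+\mathcal O(\tau)\,\mathbb E\big[|X|W(\|\xi\|+b)\big].\tag{9}$$
By symmetry $\mathbb E[\phi(\xi)W]=\mathbb E[\phi(\zeta_1)W]$. Taking $X=1$ proves the first formula.

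Symmetry also gives
$$\mathbb E[\phi(\xi)^2W]=\tfrac1n\mathbb E[\phi(\zeta_1)^2W]+\mathbb E[\phi(\zeta_1)\phi(\xi^-)W].$$
The first term is $n^{-1}(\mathbb E\phi(\zeta_1)^2+\mathcal O(\tau))\mathbb EW$. For the second, take $X=\phi(\xi^-)$ in (9) and use
$$\frac{\mathbb E[\phi(\xi^-)W^-]}{\mathbb EW}=\mathbb E_t\phi(\xi)+\mathcal O(n^{-1}+\tau b)=\tau\kappa_\phi+\mathcal O(b^2).$$
This proves the second formula. ▌

**Lemma 3** *Assume B1–B4. There is $c_0>0$ such that, for $0\le t\le n$,*
$$D(t)=J(t)-m(t)\Big\{\frac{\nu}{\lambda n}+a\kappa\tau+\frac{\kappa^2\tau^2}{\lambda}+\mathcal O(\Delta)\Big\}+\mathcal O(e^{-c_0n}),\tag{10}$$
*where*
$$\Delta=|a|\tau(b+\omega^t)+b^2(\omega^t+|a|+b),\qquad 0\le J(t)\le C\rho_+^tm(t).$$
*As $n\to\infty$, uniformly for $t\le3L$,*
$$m(t)\sim\rho^t,\qquad J(t)\ge ca^2\rho^{2t},\qquad J(t)=\tfrac\lambda2a^2\rho^{2t}\big(1+\mathcal O(\omega^t)+o(1)\big).\tag{11}$$
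*For every $t\ge0$,*
$$|D(t)|\le Cm(t)+Ce^{-c_0n}.\tag{12}$$

PROOF: The event $\|\xi\|>\eta$ has probability $\mathcal O(e^{-c_0n})$. Since $\mathcal E$, $\xi$ and $\rho^tW$ are bounded, we may remove or restore this event at that cost. On its complement, $\hat\theta=\theta(\xi)$ and $u_t=\theta_t-\hat\theta=\rho^tWw_t(\xi)$. This proves (12).

On the same event write
$$\mathcal E(\theta_t)-\mathcal E(\hat\theta)=\langle\nabla\mathcal E(\hat\theta),u_t\rangle+j_t,$$
and set $J(t)=\mathbb E[j_t;\|\xi\|\le\eta]$. Taylor's theorem gives
$$j_t=\tfrac12u_t'\Phi u_t+\mathcal O\big(|u_t|^2(|u_t|+\|\xi\|)\big).$$
Moreover $c|u_t|^2\le j_t\le C|u_t|^2$ if $\eta$ was chosen small enough. For small $|u_t|$ the lower bound follows from the expansion. For $|u_t|$ bounded away from zero it follows from the uniqueness in B2. In particular $0\le J(t)\le C\rho_+^tm(t)$.

By B4 and (3), $r\asymp|a|$. For $t\le3L$, both $W-1$ and $\|\xi\|/|a|$ tend to zero uniformly in every $L^p$ with $p<\infty$. Together with (3) and $w_t(\xi)=w_t(0)+\mathcal O(\|\xi\|)$, this proves (11).

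Finally, $\nabla\mathcal E(\hat\theta)=-\nabla\xi(\hat\theta)=-g+\mathcal O(\|\xi\|^2)$. Hence (4) gives
$$\langle\nabla\mathcal E(\hat\theta),w_t(\xi)\rangle=-\langle g,w_t(0)\rangle-\frac{\langle g,v\rangle^2}{\lambda}+\mathcal O\big(\|\xi\|^2(\omega^t+|a|+\|\xi\|)\big).$$
By Lemma 2 and (3),
$$\mathbb E_t\langle g,w_t(0)\rangle=a\kappa\tau+\mathcal O\big(|a|\tau(b+\omega^t)\big),\qquad
\mathbb E_t\langle g,v\rangle^2=\frac\nu n+\kappa^2\tau^2+\mathcal O(b^3).$$
Multiplying the preceding expansion by $\rho^tW$ and taking expectations proves (10). ▌

## 4 OPTIMAL STOPPING

The outcome is governed by the sign of
$$B=\frac\nu\lambda+a\kappa L.$$

**Theorem 1** *Assume B1–B4 and $\kappa\ne0$.*

*(i) Suppose $\liminf B>0$, and define $t_0$ by $\rho^{t_0}=B/(\lambda a^2n)$. Then*
$$t_{\rm opt}=t_0+\mathcal O(1),\qquad \Gamma_n=(\psi_n+o(1))\,\frac{B^2}{2\lambda a^2n^2}.$$
*The factor $\psi_n=\max_{t\in\mathbb Z}\rho^{t-t_0}(2-\rho^{t-t_0})$ accounts for integer epochs and lies in $[4\rho/(1+\rho)^2,\,1]$.*

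*(ii) Suppose $\limsup B<0$. Then, for all large $n$,*
$$t_{\rm opt}\ge c|a|n,\qquad \Gamma_n\le e^{-c|a|n}.$$
*If also $a\to0$, then $t_{\rm opt}\sim\lambda|a|n/|\kappa|$.*

PROOF: In both cases $|B|\asymp1+|a|L$, because $\kappa\neq0$ and $|B|$ is bounded away from zero. For $t\le3L$, the expression in braces in (10) is
$$\frac1n\Big(\frac\nu\lambda+a\kappa t+\mathcal O(\omega^t+|a|)+o(1)\Big)=\mathcal O(|B|/n).\tag{13}$$

(i) By B4, $t_0\to\infty$. Also $t_0\le L+\mathcal O(1)$ and
$$|t_0-L|\le C\big(1+\big|\ln|a|\big|+\ln L\big).$$
Considering separately $|a|\ge L^{-2}$ and $|a|<L^{-2}$ gives $|a|(1+|t_0-L|)=o(B)$. Thus (13) equals $(1+o(1))B/n$ whenever $t-t_0$ is bounded.

Put $s=\rho^{t-t_0}$ and $\Gamma^0=B^2/(2\lambda a^2n^2)$. By (10) and (11),
$$D(t)/\Gamma^0=s^2-2s+o(1)$$
when $t-t_0$ is bounded. Throughout $t\le3L$ we have
$$D(t)/\Gamma^0\ge cs^2-Cs-o(1).$$
For $t>3L$, (12) gives $|D(t)|=\mathcal O(n^{-3})=o(\Gamma^0)$.

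Some integer $t$ has $2\rho/(1+\rho)\le s\le2/(1+\rho)$, and there $2s-s^2\ge4\rho/(1+\rho)^2$. The minimum of $D$ is therefore attained with $s$ bounded away from zero and infinity. Both assertions follow.

(ii) Now $a\kappa<0$ and $|a|\ge c/L$. There is a constant $\vartheta<1$ with $\nu/\lambda\le\vartheta|a\kappa|L$ for large $n$. Fix $\beta\in(\vartheta,1)$.

For $t\le\beta L$, the term $J(t)\ge c\rho^tn^{-\beta}/L^2$ dominates the second term of (10), which is $\mathcal O(\rho^tL/n)$. Hence $D(t)\ge n^{-3}$ in this range.

Put $\tau_*=\lambda|a|/|\kappa|$, and consider $\beta L\le t\le n\min\{1,2\tau_*\}$. Here $\omega^t+b=\mathcal O(|a|)$ and $b^2/\tau\le2/t+2\tau$. It follows that $\Delta/(|a|\tau)=\mathcal O(\tau)+o(1)$. Thus
$$D(t)=J(t)+m(t)|a\kappa|\tau\Big[1-\frac{\nu}{\lambda|a\kappa|t}-\frac{\tau}{\tau_*}+\mathcal O(\tau)+o(1)\Big]+\mathcal O(e^{-c_0n}).\tag{14}$$
The first fraction in the bracket is at most $\vartheta/\beta<1$.

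For a sufficiently small constant $c_1$ and $\tau\le c_1|a|$, the bracket is bounded below by a positive constant, and $m(t)\ge\rho_-^t\ge e^{-c_0n/2}$. Combining the two ranges gives
$$D(t)\ge cn^{-1}e^{-c_0n/2}\qquad(0\le t\le c_1|a|n).$$
By (12), $\limsup_{t\to\infty}D(t)\le Ce^{-c_0n}$, so none of these times is optimal. Applying (12) to the remaining times gives the bound on $\Gamma_n$.

Suppose finally that $a\to0$, and fix $\gamma\in(0,1)$. In (14) we now have $\tau=o(1)$ and $m(t)\ge e^{-o(n)}$. The sum of the two fractions in the bracket is convex in $t$. It is at most $\vartheta/\beta+o(1)$ at $t=\beta L$, and equals $1-\gamma+o(1)$ at $t=(1-\gamma)n\tau_*$. Hence $D(t)>0$ for all $t\le(1-\gamma)n\tau_*$.

At $t_1=\lceil(1+\gamma)n\tau_*\rceil$ the bracket is at most $-\gamma/2$, while $J(t_1)=o(a^2m(t_1))$. Thus $D(t_1)\le-c\gamma a^2m(t_1)$. For $t\ge t_1+\gamma n\tau_*$, (12) gives
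$$|D(t)|\le C\rho_+^{\gamma n\tau_*}m(t_1)+Ce^{-c_0n}=o(a^2m(t_1)).$$
Therefore $(1-\gamma)n\tau_*\le t_{\rm opt}\le(1+2\gamma)n\tau_*+1$. Since $\gamma$ is arbitrary, the proof is complete. ▌

Substituting the amplitude from (3) gives the critical radius.

**Corollary 1** *Assume B1–B3 and $\kappa\ne0$. Let $\theta_0=\theta^*+sv/\ln n$ with $s\ne0$ fixed, and put*
$$s_c=-\frac{\nu\ln(1/\rho)}{\lambda\kappa}.$$
*If $s/s_c<1$, then $t_{\rm opt}\sim L$ and $\Gamma_n\asymp(\ln n/n)^2$. If $s/s_c>1$, then*
$$t_{\rm opt}\sim\frac{\lambda|s|}{|\kappa|}\,\frac n{\ln n},\qquad \Gamma_n\le e^{-cn/\ln n}.$$

For a fixed admissible $\theta_0$ with $a\kappa>0$, Theorem 1 gives
$$\Gamma_n=(\psi_n+o(1))\,\frac{\kappa^2L^2}{2\lambda n^2}.\tag{15}$$
Apart from the rounding factor, this gain does not depend on the initial point. If instead $a\kappa<0$, the gain is at most $e^{-cn}$.

### 4.1 A Machine That Should Never Be Stopped

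Close to the optimum, Theorem 1(ii) yields a finite, though very late, stopping time. Farther away, even finiteness can fail.

**Theorem 2** *Let $x$ be uniform on $\{1,2\}$, and let $y=0.7x+0.1x^2+e$, where $e$ is independent of $x$ and uniform on $\{-0.05,0.05\}$. Take $q=\frac12(y-\theta x)^2$, $\theta_0=0$ and $\epsilon=1/5$. For every $n\ge1$, the generalization error $R_n(t)$ is strictly decreasing in $t$.*

This problem satisfies B1–B4 and Assumptions A1–A4 of [1].

PROOF: Here $\lambda=2.5$ and $\theta^*=0.88$. Let $p$ be the fraction of examples with $x=2$, and put
$$\hat\lambda=1+3p,\qquad \hat\rho=\frac{4-3p}{5},\qquad \mu=\frac{0.8+2.8p}{1+3p},\qquad F_t(p)=\mu\hat\rho^{\,t}.$$
Given the inputs, $\hat\theta$ has mean $\mu$ and variance $0.0025/(n\hat\lambda)$. The iterates $\theta_t=(1-\hat\rho^{\,t})\hat\theta$ stay in $\Theta$. Hence
$$R_n(t)-\mathcal E(\theta^*)=\frac\lambda2\,\mathbb E\Big[(\mu-\theta^*-F_t)^2+\frac{0.0025\,(1-\hat\rho^{\,t})^2}{n\hat\lambda}\Big].$$
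We have $F_t-F_{t+1}=\epsilon\hat\lambda F_t>0$ and $\hat\lambda(\mu-\theta^*)=0.16(p-\frac12)$. Also
$$(1-\hat\rho^{\,t+1})^2-(1-\hat\rho^{\,t})^2\le2\epsilon\hat\lambda\hat\rho^{\,t}.$$
Dropping the positive term $F_t^2-F_{t+1}^2$ gives
$$\frac{R_n(t)-R_n(t+1)}{\lambda\epsilon}>0.16\,\mathbb E\big[(\tfrac12-p)F_t(p)\big]-\frac{0.0025}{n}\,\mathbb E\hat\rho^{\,t}.\tag{16}$$

As functions of $p\in[0,1]$, $(\ln\mu)'\le\frac12$ and $(\ln\hat\rho)'\le-\frac34$. Thus $(\ln F_t)'\le-\frac14$ for $t\ge1$. Let $np^-$ count the inputs equal to $2$ among the last $n-1$ examples. By symmetry,
$$\begin{aligned}\mathbb E\big[(\tfrac12-p)F_t(p)\big]&=\tfrac14\mathbb E\big[F_t(p^-)-F_t(p^-+\tfrac1n)\big]\\&\ge\tfrac14\big(1-e^{-1/(4n)}\big)\mathbb EF_t(p^-)\ge\frac{0.04}{n}\,\mathbb E\hat\rho^{\,t}.\end{aligned}$$
The last step uses $1-e^{-1/(4n)}\ge1/(5n)$, $\mu\ge0.8$ and $p^-\le p$. Since $0.16\cdot0.04>0.0025$, the right side of (16) is positive for $t\ge1$.

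Finally, $\theta_1\in[0.15,0.74]$ is always closer to $\theta^*$ than $\theta_0$ is. ▌

### 4.2 Relation with Effective Machine Complexity

With population quantities in place of empirical ones, the slowest mode contributes $\nu(1-\rho^t)/(\lambda n)$ to the effective complexity of [1]. This accounts for the first term in braces in (10). When $aL\to0$, Theorem 1(i) agrees with the quadratic theory of [1, 2, 3]. The second term produces the transition. The third determines the late stopping time beyond it.

The coupling is present even in correctly specified models. Take $q=\frac12(y-f(x,\theta))^2$ and $y=f(x,\theta^*)+e$, with independent centered noise of variance $\sigma^2>0$. Write $f_v$ and $f_{vv}$ for derivatives in direction $v$ at $\theta^*$. The two expectations in (1) are $3\sigma^2\mathbb E[f_vf_{vv}]$ and $\sigma^2\mathbb E[f_vf_{vv}]$. Thus
$$\nu=\sigma^2\lambda,\qquad \kappa=\frac{2\epsilon\sigma^2}{\rho}\,\mathbb E[f_vf_{vv}].$$
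The coefficient vanishes for a correctly specified linear machine. When it does not vanish, the critical constant $s_c$ is independent of the noise level.

For a single unit $f=\tanh(\theta x)$ with $\theta^*>0$ and $v=1$, we have $\kappa<0$. From a fixed initial weight slightly below $\theta^*$, stopping gains order $(\ln n/n)^2$. From one slightly above, the gain is at most exponentially small.

## 5 DATA-DRIVEN STOPPING

The time $t_{\rm opt}$ depends on the unknown distribution. We now ask how much of the gain (15) can be obtained from the examples.

A subscript or argument $Q$ indicates that both sampling and errors refer to $Q$. We write $Q_n\to P$ if $\|\mathcal E_{Q_n}-\mathcal E\|\to0$ and $\kappa(Q_n)\to\kappa$, with the eigenvectors chosen to converge to $v$.

**Theorem 3** *Assume B1–B3, and fix an admissible $\theta_0$ with $a\kappa>0$. For every sequence of possibly randomized estimators $\tilde\theta_n$ with values in $\Theta$, there are distributions $Q_n\to P$ such that*
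$$\begin{aligned}\mathbb E_{Q_n}\mathcal E_{Q_n}(\tilde\theta_n)-\min_tR_{n,Q_n}(t)&\ge(1-o(1))\,\Gamma_n(Q_n)\\&\ge\Big(\frac{2\rho\kappa^2}{\lambda(1+\rho)^2}-o(1)\Big)\frac{L^2}{n^2}.\end{aligned}$$
*For $\tilde\theta_n=\hat\theta$, the left side equals $\Gamma_n(Q_n)$, which is $\mathcal O(L^2/n^2)$ along every sequence $Q_n\to P$.*

PROOF: We first check that (15) holds along any sequence $Q_n\to P$. The constants in Section 3 depend on the distribution only through the following quantities:

- the bound in B1;
- bounds on the spectrum of $\Phi$ and its lowest gap;
- the separation of the minimum in B2;
- the time $T$ and the distance of the trajectory from the boundary.

These can be chosen uniformly when $\|\mathcal E_Q-\mathcal E\|$ is small. Moreover $a(Q)v(Q)=\lim_tw_t(\mathcal E_Q-\mathcal E)$, so (4) gives $a(Q_n)\to a$. The proof of Theorem 1(i) therefore applies along $Q_n$. It yields (15), with $\psi_n$ computed under $Q_n$. This proves the second inequality and the final assertion.

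For the first inequality, let $k=(\ln n)^{3/2}$. Draw $Q$ from the Dirichlet process with base measure $kP$, and then draw $z_1,z_2,\dots$ independently from $Q$. By Ferguson's theorem [10], the posterior mean of $Q$ after $j$ observations is $(kP+\sum_{i\le j}\delta_{z_i})/(k+j)$. Consequently
$$M_j=\mathbb E[\mathcal E_Q\mid z_1,\dots,z_j]=\frac{k\mathcal E+\sum_{i\le j}q(z_i,\cdot)}{k+j}.$$
This martingale starts at $\mathcal E$ and converges to $\mathcal E_Q$. Its increments have norm at most $C/(k+j)$. By (2),
$$\mathbb P\Big\{\sup_j\|M_j-\mathcal E\|\ge s\Big\}\le2e^{-cks^2}.\tag{17}$$

The same argument applies to the finitely many moments $\int\partial_iq\,\partial_j\partial_lq\,dQ$, evaluated at $\theta^*$. Call $Q$ *good* if these moments and $\mathcal E_Q$ are all within $(\ln n)^{-1/8}$ of their values under $P$. The probability that $Q$ is not good is at most
$$C\exp\big(-c(\ln n)^{5/4}\big)=o(n^{-2}).$$
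By (1) and the uniform derivative bounds from B1, every sequence of good distributions satisfies $Q_n\to P$.

Put $\xi=\mathcal E_n-\mathcal E$, so that $M_n=\mathcal E+\frac n{n+k}\xi$. By (17), $\mathbb E\|\xi\|^2\le C/k$ and $\mathbb P\{\|\xi\|>\eta\}=o(n^{-2})$. When $\|\xi\|\le\eta$, Lemma 1 places the interior minimizer of $M_n$ within $Ck\|\xi\|/n$ of $\hat\theta$. Hence
$$M_n(\hat\theta)-\min_\Theta M_n\le C\frac{k^2}{n^2}\|\xi\|^2.$$
Conditioning on the sample and on any auxiliary randomization now gives
$$\mathbb E\big[\mathcal E_Q(\hat\theta)-\mathcal E_Q(\tilde\theta_n)\big]=\mathbb E\big[M_n(\hat\theta)-M_n(\tilde\theta_n)\big]\le\frac{Ck}{n^2}.$$
The loss is bounded, so distributions that are not good contribute $o(n^{-2})$ to this average. There is therefore a good $Q_n$ with
$$\mathbb E_{Q_n}\big[\mathcal E_{Q_n}(\hat\theta)-\mathcal E_{Q_n}(\tilde\theta_n)\big]\le\frac{Ck}{n^2}=o\big(\Gamma_n(Q_n)\big).$$
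Subtracting this from the definition of $\Gamma_n(Q_n)$ completes the proof. ▌

### 5.1 Relation with Criterion O

Theorem 3 covers Criterion O, cross-validation, and any joint choice of a stopping time and a submachine of $\Theta$. The procedure may even know $P$. Under the theorem's hypotheses, the best order of optimality that holds uniformly over nearby distributions is exactly $(\ln n/n)^2$, and $\hat\theta$ already achieves it. The distributions $Q_n$ need not belong to a correctly specified model, just as the data distribution in [1] need not.

Theorem 1 also gives a comparison within the range considered in [1]. Under its hypotheses, an initial distance of order $n^{-\delta}$ with $0<\delta<\frac12$ gives $\Gamma_n\asymp n^{-2+2\delta}$. For $\delta<2/5$ this is of smaller order than the tolerance $n^{-3\delta}$ stated for Criterion O. In that range the stated guarantee does not distinguish optimal stopping from training to convergence.

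## 6 CONCLUSIONS

Under B1–B4 and with nonzero coupling, the picture of a logarithmic optimal stopping time extends from neighborhoods of radius $n^{-\delta}$ to neighborhoods of radius $c/\ln n$. On one side of the optimum it extends no further, and Corollary 1 gives the exact boundary. On the other side it persists at fixed distances, with a gain of order $(\ln n/n)^2$. No procedure obtains a positive fraction of that gain uniformly over nearby distributions.

These conclusions concern machines of fixed size with a nondegenerate optimum. They do not address machines whose size grows with the sample, for which early stopping can have a much larger effect.
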